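\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pen}{\operatorname{pen}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\bf Robust adaptation without coupling in the multivariate partial linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Levine's theorem on the global adaptivity of block James--Stein shrinkage of binned medians in the multivariate partial linear model. Earlier proofs couple each median with a normal variable. Ours uses the moments of a Beta distribution and a deterministic inequality for the shrinkage rule, and it includes the estimation of the noise level. Over Besov balls $B^{\alpha}_{s,t}$ with $s\ge2$ we obtain the stated minimax rate on the whole stated range. For $1\le s<2$ the hypotheses allow only dimensions one and two, and in dimension two the stated power of the logarithm is too small. We prove the bound with the correct power and give a matching lower bound. We also show that a change in the shrinkage step removes the logarithm.
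\end{abstract}

\section{Introduction}\label{intro}

The subject of this paper is the estimation of the function $f$ in the partial linear model
\begin{equation}\label{model1}
Y_{\bi}=a+X_{\bi}'\beta+f(U_{\bi})+\xi_{\bi}.
\end{equation}
The $n$ points $U_{\bi}$ form a regular grid in $[0,1]^q$. The covariates $X_{\bi}\in\bR^p$ and the errors $\xi_{\bi}$ are two independent i.i.d.\ arrays whose laws are unknown and need not have a mean. \cite{levine} regards $X_{\bi}'\beta+\xi_{\bi}$ as noise, takes medians over about $n^{3/4}$ bins, and smooths them with the BlockJS rule of \cite{cai}. The main result of that paper, its Theorem 3.1, says that the integrated risk of this estimator attains the minimax rate over a range of Besov balls $B^\alpha_{s,t}(M)$, up to a logarithmic factor when $s<2$.

The estimator and its analysis both go back to \cite{bcz}, who treated $q=1$. The analysis rests on a quantile coupling inequality, derived from a moderate deviation theorem for the median. One then bounds high moments of the coupling error in the wavelet domain, proves an oracle inequality for perturbed Gaussian noise, and expands the quantile function to fourth order to find the mean of a median. A further argument deals with the estimated noise level. \cite{cz} treat symmetric errors by means of a sharper coupling. Other related results do not cover this estimator. \cite{ah} combine median filtering with thresholding, without adaptation. \cite{du} study binned medians under contamination. \cite{cfs} analyze BlockJS in any dimension and for general noise, but their noise condition is imposed at a quarter of the threshold, and they obtain the usual constant $\lambda_*=4.505\ldots$ for Gaussian noise.

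Our goal is a proof for the same estimator, with the same constant $\lambda_*$, that needs no normal approximation. It has two ingredients. First, after a change on an event of negligible probability, a sample median is sub-Gaussian with a parameter asymptotically equal to its variance. Second, the error of the shrinkage rule on a block obeys a deterministic bound in which perturbations of the data and of the threshold appear additively. Binning, discretization and the estimation of the noise level can therefore all be handled in mean square. Only basic facts about wavelet bases and uniform order statistics are taken from the literature.

Several of the devices are known. The moment comparison for the symmetric Beta law is in \cite{ma}, and the Gaussian averaging used for squared norms is in \cite{hkz}. The comparison of a bin median with the median of its errors, and the leave-one-out identity for even samples, come from \cite{bcz}. Deterministic bounds for thresholding appear in \cite{donoho}, and the final summation over levels is the usual one, as in \cite{cai}. What we add is the observation that these tools can replace the coupling and the steps that depend on it.

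One part of Levine's statement has to be corrected. For $q=2$ and $s<2$ its power of $\log n$ is smaller than the one we prove, and Proposition \ref{lower} shows that ours cannot be lowered. In all other cases the rates agree. Remark \ref{classes} explains how the supremum over noise laws must be read. The separate pointwise theorem of \cite{levine} is not treated here.

Section \ref{approach} describes the estimator and proves the two ingredients. Section \ref{adapt} states the results, and Section \ref{disc} comments on them. The remaining proofs are in the Appendix.

\section{General approach to the risk of the estimator}\label{approach}

\subsection{Binning and a sub-Gaussian bound for the median}

As in \cite{levine}, we take $a=0$, center $X_{\bi}$ at the origin, and work with
\[
Y_{\bi}=f(U_{\bi})+\rho_{\bi},\qquad \rho_{\bi}=X_{\bi}'\beta+\xi_{\bi},\qquad U_{\bi}=\bi/m,\quad \bi\in\{0,\ldots,m\}^q .
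\]
Thus $n=(m+1)^q$. Fix positive constants $\eps_1,\ldots,\eps_4$.

\begin{asm}\label{asm}
The density $h$ of $\rho_{\bi}$ is symmetric about zero, and
\[
\eps_1\le h(0)\le\frac1{\eps_1},\qquad |h(x)-h(0)|\le\frac{|x|}{\eps_1}\ \text{ for }|x|\le\eps_2,\qquad \int|x|^{\eps_3}h(x)\,dx\le\eps_4 .
\]
\end{asm}

Let $\cS$ be the class of such densities. For example, $\xi_{\bi}$ may be normal or Cauchy, and $X_{\bi}$ may have any symmetric law, discrete or not, with a finite moment of some positive order. Throughout, $n$ is large. The positive constants $C,c$ and the relations $o(1)$, $\sim$ and $\asymp$ are uniform in $h\in\cS$, in $f$ and in the bin.

Put $J=\lfloor q^{-1}\log_2n^{3/4}\rfloor$, $T=2^J$, $V=T^q$ and $\kappa=n/V$, so that $2^{-q}n^{3/4}\le V\le n^{3/4}$. The bins are the cubes $D_{\bl}=\prod_{i=1}^q((l_i-1)/T,\,l_i/T]$, $\bl\in\{1,\ldots,T\}^q$. Each holds $(1+o(1))\kappa$ design points. Let $Q_{\bl}$ and $\eta_{\bl}$ be the medians of the $Y_{\bi}$ and of the $\rho_{\bi}$ over $D_{\bl}$. Define $Q^*_{\bl}$ and $\eta^*_{\bl}$ in the same way from the half-bin, a subcube of $D_{\bl}$ with $\lfloor (m+1)/(2T)\rfloor$ points on each edge. The median of an even sample is the average of its two central values.

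\begin{lem}\label{median}
Let $\eta$ be the median of $k$ independent variables with density $h\in\cS$. For large $k$ there is an odd function $\zeta$ of the sample such that, as $k\to\infty$,
\begin{enumerate}
\item[(a)] $\bE\,\zeta^2\sim 1/(4kh^2(0))$;
\item[(b)] $\bE\,e^{u\zeta}\le\exp\{(1+o(1))u^2/(8kh^2(0))\}$, uniformly in $u\in\bR$;
\item[(c)] $\bE\,(\eta-\zeta)^2\le Ce^{-c\sqrt k}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k=2\nu+1$ and $F(x)=2\int_0^xh$. Then $W=F(\eta)$ is the median of $k$ independent uniform variables on $[-1,1]$. Its density is $c_k(1-x^2)^\nu$, where $c_k=\frac k2\binom{2\nu}{\nu}4^{-\nu}\le k$. So $W^2$ has the Beta$(\frac12,\nu+1)$ law, and
\[
\bE\,W^{2i}=\frac{1\cdot3\cdots(2i-1)}{(k+2)(k+4)\cdots(k+2i)} .
\]
These are at most the moments of $N(0,1/k)$. Hence $\bE\cosh(uW)\le e^{u^2/(2k)}$, while $\bE\,W^2=1/(k+2)$.

Set $\zeta=\eta$ if $|\eta|\le k^{-1/4}$, and $\zeta=W/(2h(0))$ otherwise. For $|x|\le k^{-1/4}$ we have $|F(x)-2h(0)x|\le x^2/\eps_1$ and $|F(x)|\ge\eps_1|x|$. Therefore, in both cases,
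\begin{equation}\label{compare}
|2h(0)\zeta-W|\le Ck^{-1/4}|W| .
\end{equation}
This gives (a). It also gives (b), because $\bE\,e^{u\zeta}=\bE\cosh(u\zeta)$ by symmetry.

By Markov's inequality, $1-F(x)^2\le2(1-|F(x)|)\le2\eps_4|x|^{-\eps_3}$. Thus $|\eta-\zeta|\le C(1-W^2)^{-1/\eps_3}$. Also, $\eta\ne\zeta$ forces $|W|\ge\eps_1k^{-1/4}$. Integrating against the density of $W$ proves (c):
\[
\bE\,(\eta-\zeta)^2\le Ck\,(1-\eps_1^2k^{-1/2})^{\nu-2/\eps_3}\le Ce^{-c\sqrt k}.
\]

For even $k$, the median is the average of the $k$ leave-one-out medians. Define $\zeta$ and $W$ as the corresponding averages. Then (b) and (c) follow by convexity, and \eqref{compare} gives $\bE\,(2h(0)\zeta-W)^2=o(1/k)$. The variable $W$ is again the median of $k$ uniform variables, whose variance for even $k$ is $k/((k+1)(k+2))$. This proves (a).
\end{proof}

\subsection{The wavelet procedure and a deterministic inequality}

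Let $\phi,\psi$ be compactly supported orthonormal father and mother wavelets with $\int\phi=1$. We call them $r$-regular if they have H\"older smoothness $r$ and $\psi$ has $\lfloor r\rfloor$ vanishing moments. We use the periodized tensor product basis of $L_2[0,1]^q$; see \cite{daub}. It consists of the scaling functions $\phi_{j_0,\bk}$ at a fixed level $j_0$ and of $N_j=(2^q-1)2^{jq}$ wavelets $\psi^i_{j,\bk}$ at each level $j\ge j_0$. Distances are measured on the torus. The functions $\Phi_{\bl}=V^{-1/2}\phi_{J,\bl}$ satisfy
\begin{equation}\label{unity}
\sum_{\bl}\Phi_{\bl}=1,\qquad\sum_{\bl}|\Phi_{\bl}|\le C,\qquad \Phi_{\bl}(\bu)=0\ \text{ if }\operatorname{dist}(\bu,D_{\bl})>C/T .
\end{equation}
For a coefficient sequence $x$, we write $x_\phi$ for its scaling coefficients, $x_j$ for its wavelet coefficients at level $j$, $x_S$ for its restriction to an index set $S$, and $\|x\|$ for its $\ell_2$ norm.

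Let $\theta$ be the coefficient sequence of $f$, and $y$ that of $\sum_{\bl}Q_{\bl}\Phi_{\bl}$. In other words, $y$ is the discrete wavelet transform of $(V^{-1/2}Q_{\bl})$, extended by zeros to the levels $j\ge J$. The nominal noise level of $y$ is $\sigma=1/(2h(0)\sqrt n)$. It is estimated from differences of medians, as proposed in \cite{bcz} and \cite{levine}. Group the bins, in lexicographic order, into $V/2$ disjoint adjacent pairs $(\bl,\bl')$, and put
\[
\hat\sigma=\frac1{2\hat h(0)\sqrt n}=\Gamma(Q),\qquad \Gamma(x)=\frac1V\Big(\sum_{(\bl,\bl')}(x_{\bl}-x_{\bl'})^2\Big)^{1/2}.
\]

Each level $j_0\le j<J$ is partitioned into at most $C(1+2^{jq}/L)$ blocks $B$ of at most $L$ coefficients. \cite{levine} does not state the value of $L$, but the proof there counts $L$ coefficients per block and relies on the BlockJS choice $L\approx\log n$. We allow
\[
\tfrac{15}{16}\log n\le L\le C\log n
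\]
and blocks of any shape, for example cubes of side $\lfloor(\log n)^{1/q}\rfloor$. Let $\lambda_*=4.505\ldots$ solve $\lambda-\log\lambda=3$, and set
\begin{equation}\label{rule}
\hat\theta_B=\Big(1-\frac{\hat\tau^2}{\|y_B\|^2}\Big)_+y_B,\qquad \hat\tau=\hat\sigma\sqrt{\lambda_*L},
\end{equation}
with $\hat\theta_B=0$ if $y_B=0$. Put $\hat\theta_\phi=y_\phi$ and $\hat\theta_j=0$ for $j\ge J$, and let $\hat g$ be the function with coefficients $\hat\theta$. The estimator is
\begin{equation}\label{est}
\hat f_n=\hat g-\hat b,\qquad \hat b=\frac1V\sum_{\bl}(Q^*_{\bl}-Q_{\bl}).
\end{equation}
The next lemma contains all that we need to know about the rule \eqref{rule}.

\begin{lem}\label{det}
Let $y=\theta+z+v$ be vectors in a Euclidean space, and let $\hat\tau\ge0$ and $0\le\tau_0\le\tau$. Put $\hat\theta=(1-\hat\tau^2/\|y\|^2)_+y$ and
\[
\Delta=(\|z\|-\tau_0)_++\|v\|+|\hat\tau-\tau| .
\]
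Then
\[
\|\hat\theta\|\le2(\|\theta\|+\tau_0-\tau)_++2\Delta,\qquad \|\hat\theta-\theta\|\le3\min(\|\theta\|,\tau)+2\Delta .
\]
\end{lem}

\begin{proof}
We have $\|\hat\theta\|\le2(\|y\|-\hat\tau)_+$ and $\|y\|-\hat\tau\le\|\theta\|+\tau_0-\tau+\Delta$. This gives the first bound, and with it $\|\hat\theta-\theta\|\le3\|\theta\|+2\Delta$. Since $\|\hat\theta-y\|\le\hat\tau$, we also have $\|\hat\theta-\theta\|\le\hat\tau+\|z\|+\|v\|\le2\tau+\Delta$.
\end{proof}

\section{Adaptivity of the estimator}\label{adapt}

Let $\alpha>0$, $1\le s,t\le\infty$ and $w=\alpha+q/2-q/s$. We use the sequence definition of the Besov ball, which is the one used in the proofs of \cite{bcz} and \cite{levine}:
\[
B^\alpha_{s,t}(M)=\Big\{f:\ \|\theta_\phi\|_s+\big\|\big(2^{jw}\|\theta_j\|_s\big)_{j\ge j_0}\big\|_t\le M\Big\}.
\]
Write $\delta_n=n^{-2\alpha/(2\alpha+q)}$ for the minimax rate.

\begin{thm}\label{main}
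Let the wavelet be $r$-regular, let $\alpha\le r$ and $d=\min(\alpha-q/s,1)$, and suppose that
\begin{equation}\label{range}
\frac{3d}{2q}>\frac{2\alpha}{2\alpha+q}.
\end{equation}
Then, for all large $n$, the estimator \eqref{est} satisfies
\[
\sup_{h\in\cS}\ \sup_{f\in B^\alpha_{s,t}(M)}\bE\,\|\hat f_n-f\|_2^2\le C\delta_n(\log n)^{\mu},\qquad
\mu=\begin{cases}0,&s\ge2,\\[2pt] \dfrac{q(2-s)}{s(2\alpha+q)},&1\le s<2.\end{cases}
\]
\end{thm}

\begin{rem}\label{classes}
In \cite{levine} the first supremum is written over a class $\mathcal G_1$ of symmetric laws for $\xi_{\bi}$ and a class $\mathcal G_2$ of centered elliptical laws for $X_{\bi}$. Every such pair makes $h$ symmetric. The two classes are introduced there as a way to place $h$ in a class $\mathcal H$, and the proof uses $h\in\mathcal H$. That class imposes the three bounds of Assumption \ref{asm} and, in addition, a bound on the third derivative of $h$. So $\cS$ covers every pair with $h\in\mathcal H$.

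Some uniform restriction of this kind is necessary, because $\mathcal G_2$ as written is closed under dilation. The estimator is continuous and positively homogeneous in the data. By Fatou's lemma, its risk at $f=0$ tends to infinity when $\beta\ne0$ and a nondegenerate normal $X_{\bi}$ is dilated.
\end{rem}

For $s<2$, \cite{levine} states the exponent $\mu'=(2-s)/[s(2\alpha+q)+2(1-q)]$ in place of $\mu$. In this case \eqref{range} gives $\alpha>q/s>q/2$, hence $3/(2q)>1/2$, and so $q\le2$. If $q=1$, then $\mu'=\mu$. If $q=2$, then $\mu'<\mu$, because $s\alpha>2$. For instance, $q=2$, $s=4/3$ and $\alpha=5/2$ satisfy \eqref{range} and give $\mu'=1/11$ and $\mu=1/7$. The next result shows that the bound with $\mu'$ is false for $q=2$, even under normal noise.

\begin{prop}\label{lower}
Under the hypotheses of Theorem \ref{main} with $s<2$, for all large $n$ and every $h\in\cS$,
\[
\sup_{f\in B^\alpha_{s,t}(M)}\bE\,\|\hat f_n-f\|_2^2\ge c\,\delta_n(\log n)^{\mu}.
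\]
\end{prop}

The bound with $\mu'$ does hold, and even with no logarithm, if \eqref{rule} is replaced by a penalized rule of the kind studied by \cite{bm}. For a set $S$ of indices at level $j$, let $\pi(S)=|S|(2+\log(N_j/|S|))$, with $\pi(\emptyset)=0$. At each level $j_0\le j<J$, keep the coefficients of $y$ in a set $\hat S$ that maximizes $\|y_S\|^2-30\hat\sigma^2\pi(S)$, and set the others to zero. Leave the rest of the procedure unchanged, and call the result $\check f_n$.

\begin{prop}\label{nolog}
Under the hypotheses of Theorem \ref{main}, for all large $n$,
\[
\sup_{h\in\cS}\ \sup_{f\in B^\alpha_{s,t}(M)}\bE\,\|\check f_n-f\|_2^2\le C\delta_n .
\]
\end{prop}

Neither proposition is used in the proof of Theorem \ref{main}.

\section{Discussion and further questions}\label{disc}

The constant $\lambda_*$ was designed for $n$ Gaussian coefficients. After binning there are at most $n^{3/4}$ coefficients, and the proof below works for any fixed constant larger than $4$. This margin absorbs the factor $1+o(1)$ in Lemma \ref{median}, which is why no rate of normal approximation is needed. The same proof applies when $h(0)$ is known: one takes $\hat\sigma=\sigma_0=\sigma$ in Proposition \ref{decomp}.

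Symmetry of the noise is part of Levine's hypotheses, and we use it to center the medians and in Lemma \ref{median}(b). The univariate theorem of \cite{bcz} also allows asymmetric noise, which we have not treated. It would be of interest to extend the argument to that case and to irregular designs.

\section{Appendix}

Assume the hypotheses of Theorem \ref{main}, and let $f\in B^\alpha_{s,t}(M)$. Put $\gamma=4q\alpha/(3(2\alpha+q))$. Then $T^{-2\gamma}\asymp\delta_n$, and \eqref{range} says exactly that $\gamma<d$. We use only two properties of $f$:
\begin{equation}\label{two}
\|\theta_j\|_s\le C2^{-jw},\qquad |f(\bu)-f(\bu')|\le C\operatorname{dist}(\bu,\bu')^\gamma .
\end{equation}
The first is immediate. For the second, note that $\gamma<\min(r,1)$, so a basis function of level $j$ has $\gamma$-H\"older constant at most $C2^{j(q/2+\gamma)}$. Boundedly many of these functions are nonzero at any point. Level $j$ therefore adds at most $C2^{-j(\alpha-q/s-\gamma)}$ to the H\"older constant of $f$, and these terms are summable.

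\begin{prop}\label{decomp}
There are numbers $\sigma_0\sim\sigma_1\sim\sigma$ and a decomposition $y=\theta+z+v$, with $z_j=0$ for $j\ge J$, such that for every finite index set $S$ and every $x\ge0$,
\begin{equation}\label{tail}
\bE\,(\|z_S\|^2-x\sigma_1^2)_+\le3\sigma_1^2\,2^{|S|}e^{-3x/8},
\end{equation}
and such that
\begin{equation}\label{small}
\bE\,\|v\|^2+V\,\bE\,(\hat\sigma-\sigma_0)^2+\bE\,\hat b^2\le C\delta_n .
\end{equation}
\end{prop}

\begin{proof}
\emph{The noise $z$.} Applying Lemma \ref{median} in each bin gives independent symmetric variables $\zeta_{\bl}$. Let $z$ be the coefficient sequence of $\sum_{\bl}\zeta_{\bl}\Phi_{\bl}$. It is an orthogonal transform of $(V^{-1/2}\zeta_{\bl})$, extended by zeros. By Lemma \ref{median}(b), there is $\sigma_1\sim\sigma$ with $\bE\,e^{\langle u,z\rangle}\le e^{\sigma_1^2\|u\|^2/2}$ for all vectors $u$. Let $G$ be a standard normal vector in $\bR^S$, independent of $z$. Integrating first over $G$ or first over $z$, we get
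\[
\bE\exp\frac{3\|z_S\|^2}{8\sigma_1^2}=\bE\exp\frac{\sqrt3\,\langle G,z_S\rangle}{2\sigma_1}\le\bE\exp\frac{3\|G\|^2}8=2^{|S|}.
\]
Now \eqref{tail} follows from the inequality $u_+\le e^u$ for real $u$.

\emph{The remainder $v$.} Put $R=T^{-\gamma}+\max_{\bl}|\eta_{\bl}-\zeta_{\bl}|$. By Lemma \ref{median}(c),
\[
\bE\,R^2\le2T^{-2\gamma}+CVe^{-c\sqrt\kappa}\le C\delta_n .
\]
A median moves by no more than the largest change in its arguments. Hence \eqref{two} gives
\begin{equation}\label{local}
|Q_{\bl}-\zeta_{\bl}-f(\bu)|\le CR\qquad\text{whenever }\operatorname{dist}(\bu,D_{\bl})\le C/T .
\end{equation}
By \eqref{unity}, $v=y-\theta-z$ is the coefficient sequence of $\sum_{\bl}(Q_{\bl}-\zeta_{\bl}-f)\Phi_{\bl}$, and this function is bounded by $CR$. So $\|v\|\le CR$.

\emph{The estimate $\hat\sigma$.} Since $\Gamma$ is a seminorm and paired bins are adjacent, \eqref{local} gives $|\hat\sigma-\Gamma(\zeta)|\le\Gamma(Q-\zeta)\le CV^{-1/2}R$. Put
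\[
\sigma_0^2=\bE\,\Gamma(\zeta)^2=V^{-2}\sum_{\bl}\bE\,\zeta_{\bl}^2 .
\]
Lemma \ref{median}(a) gives $\sigma_0\sim\sigma$, and (b) gives $\bE\,\zeta_{\bl}^4\le C\kappa^{-2}$. The pairs are independent, so
\[
\bE\,(\Gamma(\zeta)-\sigma_0)^2\le\sigma_0^{-2}\operatorname{Var}\big(\Gamma(\zeta)^2\big)\le CnV^{-3}\kappa^{-2}=\frac{C}{nV}.
\]
Thus $V\,\bE\,(\hat\sigma-\sigma_0)^2\le C\,\bE\,R^2+C/n$.

\emph{The correction $\hat b$.} By \eqref{two}, $Q^*_{\bl}-Q_{\bl}$ is within $CT^{-\gamma}$ of $\eta^*_{\bl}-\eta_{\bl}$. The latter differences are independent and symmetric. Their second moments are at most $C/\kappa$, by Lemma \ref{median}(a) and (c). Hence $\bE\,\hat b^2\le CT^{-2\gamma}+C/n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We have $\hat\theta_\phi-\theta_\phi=z_\phi+v_\phi$, and $\bE\,\|z_\phi\|^2\le C/n$ by \eqref{tail}. For $j\ge J$ we have $\hat\theta_j-\theta_j=v_j$. Parseval's identity and \eqref{small} therefore give
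\begin{equation}\label{parseval}
\bE\,\|\hat f_n-f\|_2^2\le2\sum_{j=j_0}^{J-1}\bE\,\|\hat\theta_j-\theta_j\|^2+C\delta_n .
\end{equation}

Put $\tau=\sigma_0\sqrt{\lambda_*L}$ and $\tau_0=2\sigma_1\sqrt L$. Since $\lambda_*>4$, we have $\tau>\tau_0$ and $\tau-\tau_0\asymp\tau\asymp\sqrt{L/n}$. Let $\Delta_B$ be the quantity $\Delta$ of Lemma \ref{det} for the block $B$. There are at most $CV/L$ blocks, and $(2e^{-3/2})^L\le e^{-4L/5}\le n^{-3/4}\le1/V$. By \eqref{tail} with $x=4L$, and by \eqref{small},
\begin{equation}\label{delta}
\sum_B\bE\,\Delta_B^2\le CV\sigma_1^2(2e^{-3/2})^L+C\,\bE\,\|v\|^2+CV\,\bE\,(\hat\sigma-\sigma_0)^2\le C\delta_n .
\end{equation}
Lemma \ref{det} now turns \eqref{parseval} into
\begin{equation}\label{oracle}
\bE\,\|\hat f_n-f\|_2^2\le C\sum_B\min(\|\theta_B\|,\tau)^2+C\delta_n .
\end{equation}

It remains to bound this sum, using only the first inequality in \eqref{two}. If $s>2$, H\"older's inequality gives $\|\theta_j\|\le C2^{-j\alpha}$, which is that inequality for $s=2$. So we may assume $s\le2$. Define $K$ by
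\begin{equation}\label{K}
K^{2\alpha+q}=nL^{(2-s)/s},\qquad\text{so that}\qquad K^q/n=\delta_nL^{\mu}.
\end{equation}
At levels with $2^j\le K$, bound each term by $\tau^2$. These levels contribute at most $C(L\log K+K^q)/n\le CK^q/n$. At the other levels, use
\[
\min(\|\theta_B\|,\tau)^2\le\tau^{2-s}\|\theta_B\|^s\le\tau^{2-s}\|\theta_B\|_s^s .
\]
Since $w>0$ and $ws+q=s(2\alpha+q)/2$, they contribute at most
\[
C\tau^{2-s}\sum_{2^j>K}2^{-jws}\le C(L/n)^{1-s/2}K^{-ws}=CK^q/n .
\]
Together with \eqref{oracle} and \eqref{K}, this proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{lower}]
Take $K$ from \eqref{K} and $j=\lfloor\log_2K\rfloor$. Since $\alpha>q/2$, we have $K^q=o(\sqrt n)$, so $j_0\le j<J$. Choose $N=\lfloor2^{jq}/L\rfloor$ blocks at level $j$. Let $f$ have one coefficient equal to $c_0\sqrt{L/n}$ in each of them, and no other nonzero coefficient. Its Besov norm is
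\[
2^{jw}N^{1/s}c_0\sqrt{L/n}\le c_0K^{\alpha+q/2}L^{1/2-1/s}n^{-1/2}=c_0 .
\]
Fix $0<c_0\le M$ so small that $c_0\sqrt{L/n}\le\tau-\tau_0$. The first bound of Lemma \ref{det} then gives $\|\hat\theta_B\|\le2\Delta_B$ for every block. The constant $\hat b$ does not affect wavelet coefficients. Hence, by \eqref{delta},
\[
\bE\,\|\hat f_n-f\|_2^2\ge\sum_B\Big(\tfrac12\|\theta_B\|^2-4\,\bE\,\Delta_B^2\Big)\ge\frac{c_0^2NL}{2n}-C\delta_n .
\]
Finally, $NL/n\asymp K^q/n=\delta_nL^\mu$ and $\mu>0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{nolog}]
We follow the usual model selection argument; compare \cite{bm}. Inequality \eqref{parseval} holds for $\check f_n$ as well. Fix a level $j$ and restrict all sequences to it. Write $x=z+v$ and $\pen(S)=30\hat\sigma^2\pi(S)$. For any fixed set $S$, the definition of $\hat S$ gives
\[
\|y_{S\setminus\hat S}\|^2+\pen(\hat S)-\pen(S)\le\|y_{\hat S\setminus S}\|^2\le2\|\theta_{S^c}\|^2+2\|x_{\hat S}\|^2 .
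\]
The loss at level $j$ therefore satisfies
\begin{align*}
\|x_{\hat S}\|^2+\|\theta_{\hat S^c}\|^2
&\le\|x_{\hat S}\|^2+\|\theta_{S^c}\|^2+2\|y_{S\setminus\hat S}\|^2+2\|x_S\|^2\\
&\le5\|\theta_{S^c}\|^2+2\|x_S\|^2+2\pen(S)+5\|x_{\hat S}\|^2-2\pen(\hat S).
\end{align*}
Let $Z=\max_A(\|z_A\|^2-\frac83\sigma_1^2\pi(A))_+$, the maximum being over all index sets at this level. By \eqref{tail} and $\binom{N_j}k\le(eN_j/k)^k$, we have $\bE\,Z\le3\sigma_1^2\sum_{k\ge1}(2/e)^k\le C/n$. Since $\pi(A)\le2N_j$, every set $A$ satisfies
\[
\|x_A\|^2\le\tfrac{16}3\sigma_1^2\pi(A)+2Z+2\|v_j\|^2,\qquad
2\pen(A)\ge30\sigma_0^2\pi(A)-120N_j(\hat\sigma-\sigma_0)^2 .
\]
As $\frac{80}3\sigma_1^2\le30\sigma_0^2$, the terms in $\pi(\hat S)$ can be dropped. The expected loss at level $j$ is thus at most
\[
C\Big(\|\theta_{S^c}\|^2+\frac{\pi(S)}n\Big)+C\Big(\frac1n+\bE\,\|v_j\|^2+N_j\,\bE\,(\hat\sigma-\sigma_0)^2\Big).
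\]
By \eqref{small}, the second bracket sums over $j<J$ to at most $C\delta_n$.

For the first bracket we may again assume $s\le2$. Let $K_0=n^{1/(2\alpha+q)}$ and $a_j=2^j/K_0$. If $a_j\le1$, take $S$ to be the whole level, which makes the bracket at most $C\delta_na_j^q$. If $a_j>1$, put $k=(K_0/a_j)^q$ and let $S$ index the $\lfloor k\rfloor$ coefficients of $\theta_j$ that are largest in modulus. Each of the others has modulus at most $k^{-1/s}\|\theta_j\|_s$, so
\[
\|\theta_{S^c}\|^2\le k^{1-2/s}\|\theta_j\|_s^2\le C\delta_na_j^{-2(\alpha+q-2q/s)},\qquad
\frac{\pi(S)}n\le C\delta_na_j^{-q}(1+\log a_j).
\]
Here $\alpha+q-2q/s>0$. This is clear for $s=2$, and it follows from $\alpha>q/s$ for $1\le s<2$. Summing over $j$ gives $C\delta_n$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Averkamp and Houdr\'e, 2005]{ah}
Averkamp, R. and Houdr\'e, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. \emph{Ann. Statist.}, 33:2164--2193.

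\bibitem[Birg\'e and Massart, 2001]{bm}
Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268.

\bibitem[Brown et al., 2008]{bcz}
Brown, L. D., Cai, T. T., and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. \emph{Ann. Statist.}, 36:2055--2084.

\bibitem[Cai, 1999]{cai}
Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.}, 27:898--924.

\bibitem[Cai and Zhou, 2009]{cz}
Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. \emph{Ann. Statist.}, 37:3204--3235.

\bibitem[Chesneau et al., 2008]{cfs}
Chesneau, C., Fadili, J., and Starck, J.-L. (2008). Stein block thresholding for image denoising. arXiv:0809.3486.

\bibitem[Daubechies, 1992]{daub}
Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM, Philadelphia.

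\bibitem[Donoho, 1995]{donoho}
Donoho, D. L. (1995). De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory}, 41:613--627.

\bibitem[Du et al., 2018]{du}
Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P., and Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

\bibitem[Hsu et al., 2011]{hkz}
Hsu, D., Kakade, S. M., and Zhang, T. (2011). A tail inequality for quadratic forms of subgaussian random vectors. arXiv:1110.2842.

\bibitem[Levine, 2017]{levine}
Levine, M. (2017). Robust functional estimation in the multivariate partial linear model. arXiv:1712.08977.

\bibitem[Marchal and Arbel, 2017]{ma}
Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. arXiv:1705.00048.

\end{thebibliography}
\end{document}
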